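# The Size of Linear Sketches for k-Center Clustering in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Data partitioning algorithms for clustering hash the points so that each cluster falls into few buckets, and then keep a point from each bucket. For $k$-center this gives a linear sketch, whose size is roughly $k$ times the number of buckets per cluster. We show that all linear sketches pay such an overhead.

Consider up to $n\ge k^2$ distinct points in Euclidean space of dimension at least $\log n$, with $k\ge2$, and with $n$ and $\alpha$ above an absolute constant. The smallest linear sketch that yields $\alpha$-approximate centers has

$$k\cdot\exp\Big(\Theta\Big(\frac{\log n}{\alpha^2}+\frac{\sqrt{\log n\,\log k}}{\alpha}\Big)\Big)$$

bits, up to factors polynomial in the dimension and the bit lengths. Shared randomness is free, and the lower bound needs a polynomially fine grid and multiplicities up to $n^{O(\log\alpha)}$. For $n=k^{O(1)}$ the size is $k^{1+\Theta(1/\alpha)}$, and the same holds in every normed space of dimension $\Theta(\log k)$. The lower bounds extend to dynamic streaming algorithms that accept streams of unbounded length. Our main tool is a Plünnecke-type inequality for the entropy of a sketch.

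## 1 Introduction

Distributed clustering algorithms are usually built from summaries. Each machine compresses its points, the summaries are merged, and the centers are computed from the result. When the number of clusters $k$ is large, the main cost is the dependence of the summary size on $k$.

Bhaskara and Wijewardena [BW18] proposed to organize the computation around a locality sensitive hash (LSH). They project the points to a low dimension and carve the image into balls. A whole cluster then meets only a few buckets, while the points of one bucket are not too far apart. A second hash sends the buckets to $O(k)$ bins, and a few points are sampled from each bin. The bins can be handled by different machines. The price is a gap of $O(\log n\log\log n)$ between the radius of a cluster and the diameter of a bucket, which enters the approximation ratio. A smaller gap requires more buckets per cluster.

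For partitions of space, such a tradeoff is known to be necessary [Fil20]. However, a summary need not come from a partition. It could store moments, Fourier coefficients, or the syndrome of a code. This raises the question:

*Is the tradeoff a limitation of hashing, or of the clustering problem itself?*

We answer it for *linear sketches*, the summaries that are merged by addition and thus also support deletions. We study $k$-center, which is the objective that the two hashing guarantees control directly. We find that the pipeline of [BW18], suitably tuned, has the best possible overhead over $k$, up to a constant in the exponent and polynomial factors in the dimension and the bit lengths.

### 1.1 Our results

The input is a multiset in the grid $\{0,\dots,\Delta-1\}^d$ with at most $n$ distinct points, each of multiplicity at most $M$. An *$(\alpha,\beta)$-solution* is a set of at most $\beta k$ centers whose radius is at most $\alpha$ times the optimal $k$-center radius. A sketch must produce one with probability $2/3$; see Section 2. Throughout, $c$ and $C$ are small and large positive absolute constants. We write

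$$D=\min\{d,\log n\},\qquad \lambda=\min\{D,\log k\},\qquad \Phi=\frac{D}{\alpha^2}+\frac{\sqrt{D\lambda}}{\alpha}.$$

The lower bounds hold for real $\alpha\ge1$ and integers $k\ge2$ and $1\le\beta\le k$ such that

$$n\ge k^2,\qquad D\ge C\log(2\beta),\qquad \Delta\ge C\alpha k^2d^2,\qquad M\ge n^{C\log(2\alpha)}.\tag{1}$$

**Theorem 1.** *Under (1), every linear sketch that finds $(\alpha,\beta)$-solutions in the Euclidean norm has at least $c\,k\,e^{c\Phi}/D^2$ bits.*

Call a norm *normalized* if $\|v\|_\infty\le\|v\|\le\|v\|_1$. Every norm has this form in a suitable (Auerbach) basis.

**Theorem 2.** *Under (1), in any normalized norm, every linear sketch that finds $(\alpha,\beta)$-solutions has at least $c\,k\,e^{c\lambda/\alpha}$ bits.*

Hashing matches Theorem 1, and it matches Theorem 2 when $d=O(\log k)$.

**Theorem 3.** *Let $\alpha\ge C$ and $n\ge k\ge2$. With free shared randomness, there is a linear sketch that finds Euclidean $(\alpha,1)$-solutions using $k\,e^{C\Phi}\operatorname{poly}(d,\log(k\Delta M))$ bits. In any normalized norm, $k\,e^{Cd/\alpha}\operatorname{poly}(d,\log(k\Delta M))$ bits suffice.*

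To illustrate, take the Euclidean norm, $n$ large, $\log n\le d\le\operatorname{polylog} n$, $\Delta=n^2$, $M=e^{\log^2n}$ and $2\le k\le\sqrt n$.

- If $k=n^{\Omega(1)}$ and $C\le\alpha\le\log n$, the optimal size is $k^{1+\Theta(1/\alpha)}$, up to polylogarithmic factors. Thus no constant approximation has a sketch of near-linear size. Moreover, the usual Euclidean LSH exponent $1/\alpha^2$ cannot be attained.
- The best ratio achievable with $k\operatorname{polylog}n$ bits is
$$\Theta\Big(\sqrt{\frac{\log n}{\log\log n}}+\frac{\sqrt{\log n\log k}}{\log\log n}\Big).$$
For $k=n^{\Omega(1)}$ this is $\Theta(\log n/\log\log n)$, even if $k\operatorname{polylog}n$ centers are allowed. The gap in [BW18] is within an $O((\log\log n)^2)$ factor of it.

Finally, a standard reduction removes the assumption of linearity when deletions are allowed.

**Theorem 4.** *Under (1), the bounds of Theorems 1 and 2 also hold for the memory of one-pass streaming algorithms with insertions and deletions. Here multiplicities never become negative, the length of the stream is unrestricted, and the bounds $n$ and $M$ apply only to the final dataset.*

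### 1.2 Prior work and discussion

Without deletions, $O(k)$ stored points give a constant approximation for $k$-center [CCFM97]. With deletions, $k$-median and $k$-means still have coresets of size $k\operatorname{poly}(d\log\Delta)$ [BFL+17, HSYZ18]. Our superlinear bound therefore depends both on the objective and on linearity (or deletions). In particular, it does not limit the $k$-means algorithms that followed [BW18], which now reach a constant factor in constantly many rounds [CJJ+26].

For Euclidean $k$-center in dynamic streams, Jiang, Krauthgamer and Sapir [JKS24] obtain an $O(\alpha)$ approximation in space about $n^{1/\alpha^2}\operatorname{poly}(k)$. They do so by projecting to dimension $O(\log k+\alpha^{-2}\log n)$. Theorem 1 shows that in our model, the factor $\operatorname{poly}(k)$ in such a bound cannot be replaced by $k$. Hashes with about $e^{O(d/\alpha)}$ buckets per cluster appear in [Fil20, CFJ+22], the latter using the ball carving of [AI06]. Theorem 3 combines these ideas with those of [BW18]. Our contribution is the lower bound.

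The closest lower bounds concern the diameter. Khanna, Padaki, Singal and Waingarten [KPSW25] prove an $n^{\Omega(1/\alpha)}$ bound for a random graph metric on $n$ points. Padaki, Singal and Waingarten [PSW26] prove $n^{\tilde\Omega(1/\alpha^2)}$ in Euclidean space; see also [GH26]. The term $D/\alpha^2$ in $\Phi$ is the counterpart of the latter result. To our knowledge, the second term, its product with $k$, and the bound for all norms are new.

**Techniques.** Lemma 3 of [BW18] bounds the expected number of buckets that a cluster meets. We define an analogous quantity $f(A)$ for an arbitrary sketch: the entropy that a randomly placed cluster of shape $A$ adds to it. In the presence of about $k/2$ other clusters, an $S$-bit sketch has $f(A)=O(S/k)$.

The main step shows that dilating $A$ by a factor of two roughly squares this bound, at worst. After $\log_2\alpha+O(1)$ dilations, the points of $A$ are so far apart that the sketch must record them individually. This gives $(CS/k)^{O(\alpha)}\ge k$. A second inequality uses cancellations among nearly orthogonal vectors to save some of the dilations, and yields the dependence on $n$.

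The dilation step adapts Petridis's proof [Pet12] of Plünnecke's inequality. In the usual entropic sumset theory [Tao10], entropy replaces the *logarithm* of a cardinality. Here it replaces the cardinality itself, and passing to a subset is replaced by revealing side information. Minimizing a penalized entropy and testing the minimizer against conditionings is also central to [GGMT25].

## 2 Notation and Preliminaries

We identify the grid with the group $X=\mathbb Z_\Delta^d$. Distances are always measured in $\mathbb R^d$, without wrapping around. A dataset is a vector $x\in\mathbb Z_{\ge0}^X$. It is *admissible* if its support $P$ has size at most $n$ and its entries are at most $M$. We write $\mathrm{OPT}$ for the least $r$ such that $k$ balls of radius $r$ cover $P$.

A *linear sketch with $S$ bits* (for a positive integer $S$) is a random choice of an abelian group $G$ with $|G|\le2^S$, elements $(a_p)_{p\in X}$ of $G$, and a decoder. The decoder maps $\sum_p x_pa_p$ to at most $\beta k$ points of $\mathbb R^d$. For every fixed admissible $x$, the output must be an $(\alpha,\beta)$-solution with probability at least $2/3$. This includes integer measurements of bounded precision, by reducing modulo a large integer. We do not count random bits or running time.

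Entropies are in bits, and other logarithms are natural unless indicated. We use two standard facts. First, for independent $R,Z,Z'$ in a finite abelian group,

$$0\le H(R+Z+Z')-H(Z+Z')\le H(R+Z)-H(Z).\tag{2}$$

Indeed, the two differences are $I(R;R+Z+Z')$ and $I(R;R+Z)$ (cf. [KV83]). In particular, the entropy of a sum of $j$ i.i.d. variables is concave in $j$.

Second, suppose that a family of bits can be guessed from observations with average error at most $1/4$. By Fano's inequality and concavity, their average conditional entropy is less than $0.812$.

A *list* is a finite multiset of elements of $X$. We write $A\uplus A'$ for concatenation, $y+A$ for a translate, and $\ell A=(\ell a)_{a\in A}$ for a dilate. The list of all $|A||A'|$ pairwise sums is $A\oplus A'$.

## 3 Two Step Hashing as a Sketch

In this section we prove Theorem 3. To hash a finite set in a $d'$-dimensional normed space with width $w$, take a box containing the $w$-neighborhood of the set. Draw $y_1,y_2,\dots$ uniformly from the box. The bucket of a point is the first index $i$ for which $y_i$ is within distance $w$ of it. The following is the argument of [BW18, Lemma 3].

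**Lemma 1.** *Let $w=\gamma r$ with $\gamma\ge2$. The points in a ball of radius $r$ meet at most $e^{4d'/\gamma}$ buckets in expectation.*

*Proof.* Only draws in the concentric ball of radius $w+r$ can capture one of these points. The first draw in the concentric ball of radius $w-r$ captures all that remain. So the expectation is at most the volume ratio $((\gamma+1)/(\gamma-1))^{d'}\le e^{4d'/\gamma}$. ∎

*Proof of Theorem 3.* It suffices to get ratio $O(\alpha)$ for every $\alpha\ge1$, and then rescale $\alpha$. We use one hash for each power of two $r\in[1/2,2d\Delta]$. We also use the identity hash, which handles the case $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge1/2$, and we consider the scale with $\mathrm{OPT}\le r<2\,\mathrm{OPT}$.

**First step.** For a general norm, apply Lemma 1 with $d'=d$ and $\gamma=2\alpha$. Buckets have diameter $O(\alpha r)$, and each optimal cluster meets at most $\Lambda=e^{O(d/\alpha)}$ of them in expectation. This also covers the Euclidean case with $d\le\log k$, where $\Phi\ge d/\alpha$.

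In the remaining Euclidean case we have $\lambda=\log k\le D$. Apply a $d'\times d$ matrix with independent $N(0,1/d')$ entries, where $d'=\lceil C(\log k+D/\alpha^2)\rceil$. Let $\kappa=C(1+\sqrt{D/d'})$. With probability $0.95$, both of the following hold.

- No distance between two optimal centers shrinks by more than a factor of $2$.
- No distance from a point of $P$ to its center grows by more than a factor of $\kappa$.

The first follows from the $\chi^2$ tail bound and a union bound. So does the second if $D=\log n$. If $D=d$, the second follows from the operator norm bound for Gaussian matrices.

Now carve the image with width $\gamma\kappa r$, where $\gamma=2+\alpha/\kappa$. If two points of $P$ share a bucket, the images of their centers are within $2(\gamma+1)\kappa r$. So the points themselves are within $(4(\gamma+1)\kappa+2)r$, which is $O(\alpha r)$ because $\kappa=O(\alpha)$. We also have $\kappa=O(\sqrt{D/\log k})$, so
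$$d'/\gamma=O(D/\alpha^2+\kappa\log k/\alpha)=O(\Phi).$$
Thus each cluster meets at most $\Lambda=e^{O(\Phi)}$ buckets in expectation.

**Second step.** By Markov's inequality, with probability $0.95$ at most $20k\Lambda$ buckets are nonempty. Hash the buckets at random to $\lceil40k\Lambda\rceil$ bins. For each $j\le d\log_2\Delta+2$, keep every grid point independently with probability $2^{-j}$. For each bin and each $j$, store the sums of $x_p$, $x_pp$ and $x_p\|p\|_2^2$ over the kept points $p$ of the bin. These sums are linear in $x$. Since $x\ge0$, they reveal whether exactly one point of $P$ was kept (positive mass and zero variance), and if so, which one.

A given nonempty bucket is alone in its bin with probability at least $1/2$. If it has $s$ points, the level with $1/(4s)<2^{-j}\le1/(2s)$ keeps exactly one of them with probability at least $1/8$. So with probability $0.95$, $O(\log(k\Lambda))$ repetitions recover a point of every nonempty bucket.

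Let $Q\subseteq P$ be the set of points recovered from all the hashes. Every point of $P$ is within $O(\alpha)\mathrm{OPT}$ of $Q$. The greedy algorithm [Gon85] finds $k$ centers that cover $Q$ with radius $2\,\mathrm{OPT}$, and we output them. ∎

## 4 Counting the Buckets of an Arbitrary Sketch

Let us fix a group $G$ with $|G|\le2^S$ and elements $(a_p)_{p\in X}$. We also fix a $G$-valued random variable $\nu$ such that $-\nu$ is distributed as $\nu$ plus a constant. Later, $\nu$ will be the sketch of the other clusters.

### 4.1 The entropy of a shape

A sketch need not be translation invariant, so we look at all translates at once. On the group $G^X$, define the shifts $(\tau_yv)(g)=v(g+y)$. Let $W$ be uniform in $\{0,1\}^X$, and define $V\in G^X$ by $V(g)=W(g)a_g$. Let $N_\mu\in G^X$ have independent coordinates, each a sum of $\mu$ independent copies of $\nu$. Its law is invariant under shifts.

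*Side information* means a finite random variable $U$ jointly distributed with $W$. A *refinement* of $U$ is a pair $(U,Y)$, for any further such variable $Y$. We write $h(U)=H(W\mid U)/|X|$, and we use $U=\emptyset$ for no side information.

For a list $A$, take an independent copy $(W_y,V_y,U_y)$ for each entry $y$. Write $W_A$ and $U_A$ for the resulting tuples, and let $T_A=\sum_{y\in A}\tau_yV_y$. With $N_\mu$ independent of these, define

$$f_{U,\mu}(A)=\frac{H(T_A+N_\mu\mid U_A)-H(N_\mu)}{|X|}=\frac{I(W_A;\,T_A+N_\mu\mid U_A)}{|X|}.$$

Note that
$$T_A(g)=\sum_{y\in A}W_y(g+y)\,a_{g+y}\tag{3}$$
is the sketch of a uniformly random sublist of $g+A$. Different values of $g$ use disjoint sets of bits.

For example, suppose that the sketch stores the parity of each bucket of a partition, and that $\nu=0$. Then $f_{\emptyset,\mu}(A)$ is exactly the average number of buckets met by a translate of $A$.

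Write $f(A\mid A')=f(A\uplus A')-f(A')$.

**Lemma 2.** *The function $f=f_{U,\mu}$ vanishes on the empty list and has the following properties.*

*(a) It is translation invariant: $f(y+A)=f(A)$.*

*(b) It is monotone and submodular: $0\le f(A\mid A'\uplus A'')\le f(A\mid A')$.*

*(c) The value $f_{U,\mu}(A)$ does not increase when $\mu$ grows or $U$ is refined.*

*Proof.* Part (a) holds because $\tau_y$ is an automorphism that preserves the law of $N_\mu$. For (b), condition on all the side information. The summands remain independent, so (2) applies. Part (c) follows from (2) and the fact that conditioning reduces entropy. ∎

### 4.2 Dilating a cluster

The next lemma is the main step. It says that after revealing a small fraction of the entropy of $W$, a dilation by two at most squares the bound on $f$, up to a factor depending on that fraction.

**Lemma 3.** *Let $A$ be a nonempty list with $f_{U,\mu}(A)\le K$, where $K,\mu\ge1$. Let $0<\eta\le1/2$ and $\mu'=|A|S\mu$. Then $U$ has a refinement $U'$ such that*
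$$h(U')\ge h(U)-\eta\qquad\text{and}\qquad f_{U',\mu'}(2A)\le 2K^2/\eta.$$

*Proof.* Over all refinements $U'$ of $U$, consider
$$\Psi(U')=f_{U',\mu}(A)-\frac K\eta\,h(U').$$
This is bounded below. Fix $U'$ such that $\Psi(U')\le\Psi(U)$ and $\Psi(U')$ is within $1/|A|$ of the infimum. We have
$$-\frac K\eta h(U')\le\Psi(U')\le K-\frac K\eta h(U),$$
so $h(U')\ge h(U)-\eta$. Further, near-minimality implies that every refinement $(U',Y)$ satisfies

$$f_{U',\mu}(A)-f_{(U',Y),\mu}(A)\le\frac K\eta\cdot\frac{I(W;Y\mid U')}{|X|}+\frac1{|A|}.\tag{4}$$

**Claim.** For every list $F$ and every $y\in X$,
$$f_{U',\mu'}(y+A\mid F\oplus A)\le\frac K\eta\,f_{U',S\mu}(\{y\}\mid F)+\frac2{|A|}.$$

*Proof of claim.* By translation invariance, we may replace $F$ by $-y+F$ and assume $y=0$. Let $(Z,R)$ be a copy of $(T_F+N_{S\mu},\,U'_F)$ independent of $(W,U')$. We apply (4) with $Y=(V+Z,R)$. For its right side,

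$$I(W;Y\mid U')=H(V+Z\mid U',R)-H(Z\mid R)=|X|\,f_{U',S\mu}(\{0\}\mid F).\tag{5}$$

For its left side, take independent copies $(W_a,V_a,U'_a,Z_a,R_a,Y_a)$ for the entries $a\in A$. Put
$$T=\sum_a\tau_aV_a,\qquad Z^*=\sum_a\tau_aZ_a,\qquad \mathcal U=(U'_A,R_A).$$
Since $\tau_a\tau_b=\tau_{a+b}$ and the noise is shift invariant, $(Z^*,R_A)$ is distributed as $(T_{F\oplus A}+N_{\mu'},\,U'_{F\oplus A})$. Hence

$$|X|\,f_{U',\mu'}(A\mid F\oplus A)=H(T+Z^*\mid\mathcal U)-H(Z^*\mid\mathcal U).\tag{6}$$

Let $N$ be a fresh copy of $N_\mu$. The left side of (4), multiplied by $|X|$, equals $I(T+N;Y_A\mid U'_A)$. Now $Y_A$ determines both $R_A$ and $T+Z^*=\sum_a\tau_a(V_a+Z_a)$. Therefore

$$\begin{aligned}I(T+N;Y_A\mid U'_A)&\ge I(T+N;\,T+Z^*\mid\mathcal U)\\&=H(T+Z^*\mid\mathcal U)-H(Z^*-N\mid T+N,\mathcal U)\\&\ge H(T+Z^*\mid\mathcal U)-H(Z^*+N\mid\mathcal U).\end{aligned}\tag{7}$$

In the last step we dropped a conditioning and used the symmetry of $\nu$.

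It remains to compare (6) and (7). The variable $Z^*$ contains an independent summand distributed as $N_{\mu'}$. By (2) and the concavity of $j\mapsto H(N_j)$,

$$H(Z^*+N\mid\mathcal U)-H(Z^*\mid\mathcal U)\le H(N_{\mu'+\mu})-H(N_{\mu'})\le\frac{\mu}{\mu'}\,S|X|=\frac{|X|}{|A|}.$$

Combining this with (4)–(7) proves the claim.

Now enumerate $A=(y_1,y_2,\dots)$, and sum the claim over $i$ with $y=y_i$ and $F=(y_1,\dots,y_{i-1})$. Both sides telescope. Using Lemma 2(c), we get
$$f_{U',\mu'}(A\oplus A)\le\frac K\eta f_{U',S\mu}(A)+2\le\frac{K^2}\eta+2\le\frac{2K^2}\eta.$$
Since $2A$ is a sublist of $A\oplus A$, the lemma follows. ∎

**Lemma 4.** *Let $B$ be a nonempty list with $f_{\emptyset,1}(B)\le K$, where $K\ge1$. Let $\ell=2^J$ and $\mu=(|B|S)^J$ for an integer $J\ge0$. Then there is side information $U$ with $h(U)\ge0.9$ and $f_{U,\mu}(\ell B)\le(80K)^\ell$.*

*Proof.* Apply Lemma 3 to $2^jB$ with $\eta=2^{-j}/20$, for $j=0,\dots,J-1$. The total loss in $h$ is at most $0.1$. The resulting bounds satisfy $K_0=K$ and $K_{j+1}=40\cdot2^jK_j^2$. Thus the quantity $80\cdot2^jK_j$ is squared in each step. ∎

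### 4.3 Sums of distinct directions

A sum of $L$ distinct orthogonal unit vectors has length $\sqrt L$, while $L$ copies of one of them add up to length $L$. We show that sums of the first kind control those of the second, at a cost of only $O(L^2)$.

**Lemma 5.** *Let $E$ be a list, and let $B$ be the list of sums of all sublists of $E$ with at most $L$ entries. For $f=f_{U,\mu}$,*
$$\sum_{u\in E}f(\{Lu\}\mid B)\le L^2f(B),\qquad\text{and hence}\qquad f(LE)\le2L^2f(B).$$

*Proof.* Let $B_j\subseteq B$ consist of the sums of exactly $j$ entries. Let $B_j^u\subseteq B_j$ consist of those that do not use the entry $u$. Thus $B_j=B_j^u\uplus(u+B_{j-1}^u)$.

Order $B_j$, and give each entry its marginal value with respect to the earlier entries. These values add up to $f(B_j)$. By submodularity, $f(u+B_{j-1}^u\mid B_j^u)$ is at most the total value of the entries that use $u$. Each entry uses $j$ elements of $E$, so

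$$\sum_{u\in E}f(u+B_{j-1}^u\mid B_j^u)\le j\,f(B_j)\le L\,f(B).\tag{8}$$

This is the usual proof of Shearer's inequality.

Next, Lemma 2(b) implies the triangle inequality
$$f(A\mid A'')\le f(A\uplus A'\mid A'')\le f(A\mid A')+f(A'\mid A'').$$
Apply it along the lists $(L-j)u+B_j^u$ for $j=0,\dots,L$, which start at $\{Lu\}$ and end at $B_L^u$. By translation invariance,
$$f(\{Lu\}\mid B)\le f(\{Lu\}\mid B_L^u)\le\sum_{j=1}^Lf(u+B_{j-1}^u\mid B_j^u).$$
Summing over $u$ and using (8) gives the first assertion. The second follows from $f(LE)\le f(B)+\sum_uf(\{Lu\}\mid B)$. ∎

## 5 Lower Bounds

The norm enters through the following notion. An *$(m,L,\sigma,\rho)$-system* is a set $E\subset\mathbb Z^d$ of $m$ vectors at pairwise distance at least $\sigma$, such that every sum of at most $L$ distinct vectors of $E$ has norm at most $\rho$. The next lemma is proved in Appendix A.

**Lemma 6.** *(a) In the Euclidean norm, if $(m+1)^L\le e^{d/16}$, there is an $(m,L,\sqrt d,2\sqrt{Ld})$-system in $\{\pm1\}^d$.*

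*(b) In any normalized norm, if $m\le2^d$, there is an $(m,1,3d,9d)$-system.*

For the next two propositions, fix a normalized norm, $k\ge2$, an $(m,L,\sigma,\rho)$-system $E$, and $\ell=2^J$. We assume that

$$\ell L\sigma>2\alpha\rho\qquad\text{and}\qquad\Delta\ge700k^2dR,\quad\text{where }R=\ell L\max_{u\in E}\|u\|_\infty.\tag{9}$$

Let $B$ be as in Lemma 5, so that $|B|\le(m+1)^L$. Put $n_0=k(m+1)^L$. We consider an $S$-bit sketch that finds $(\alpha,\beta)$-solutions, with $n\ge n_0$ and $M\ge n_0^{2J+1}$.

### 5.1 The main construction

**Proposition 7.** *In this setting, if $m=200\beta t$ for a positive integer $t\le\lceil k/2\rceil$, then*
$$S\ge10^{-6}\,k\,(t/L^2)^{1/\ell}.$$

*Proof.* We may assume $S\le n_0$, as otherwise $S\ge kt$. Set
$$k_0=\lfloor k/2\rfloor,\qquad q=\big\lfloor\lceil k/2\rceil/t\big\rfloor\ge\frac k{4t},\qquad\mu=(|B|S)^J.$$
We form a random dataset from two parts, with all choices independent.

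- **Background clusters.** Pick uniform anchors $z_1,\dots,z_{k_0}\in X$. For each $i$ and each entry $b\in B$, insert $\mathrm{Bin}(\mu,1/2)$ copies of $z_i+b$.
- **Isolated points.** Pick uniform anchors $g_1,\dots,g_q\in X$ and uniform $t$-subsets $E_1,\dots,E_q$ of $E$. For each $u\in E_i$, draw a fair bit $w_{i,u}$, and insert $g_i+\ell Lu$ if it is $1$.

There are at most $n_0$ distinct points, and the total multiplicity is at most $n_0\mu\le n_0^{2J+1}$. So the dataset is admissible.

Let us guess that $w_{i,u}=1$ exactly when some output center is within $\alpha\rho$ of $g_i+\ell Lu$.

**Claim 1.** The expected fraction of wrong guesses among $(w_{1,u})_{u\in E_1}$ is at most $1/5$.

*Proof of claim.* Call the anchors *good* if all their coordinates lie in $[R,\Delta-1-R]$, and the first coordinates of the $g_i$ differ pairwise by more than $4dR$. This fails with probability at most
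$$\frac{2kdR}\Delta+\frac{k^2}2\cdot\frac{9dR}\Delta\le\frac1{100}.$$

Fix good anchors. Nothing wraps around, and $k_0+qt\le k$, so $\mathrm{OPT}\le\rho$. Moreover, the $qm$ *sites* $g_i+\ell Lu$, for $i\le q$ and $u\in E$, are pairwise more than $2\alpha\rho$ apart. For equal $i$ this is (9). For different $i$, the distance exceeds $2dR\ge\ell L\sigma$.

A bit equal to $1$ is guessed wrongly only if the sketch fails. This contributes at most $\frac12\cdot\frac13$ to the expected fraction of errors.

For the bits equal to $0$, condition on the sketch, the background, and the sets $P_i=\{u\in E_i:w_{i,u}=1\}$. This fixes the output, and at most $\beta k$ sites are within $\alpha\rho$ of it. The set $E_i\setminus P_i$ is a uniform $(t-|P_i|)$-subset of $E\setminus P_i$, so it contains any given element with probability at most $t/m$. The expected number of errors of this kind is thus at most $\beta kt/m$. Out of $qt$ bits, this is a fraction $\beta k/(qm)\le1/50$.

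The total is at most $1/100+1/6+1/50<1/5$. The claim follows by symmetry among the $q$ groups.

Now we use Section 4 with
$$\nu=\sum_{i\le k_0}\sum_{b\in B}\xi_{i,b}\,a_{z_i+b},$$
where the $\xi_{i,b}$ are independent fair bits, and the sketch and the $z_i$ are held fixed. Flipping all the bits shows that $\nu$ has the required symmetry. The sketch of the background is a sum of $\mu$ independent copies of $\nu$.

**Claim 2.** For every fixed sketch, the expectation of $f_{\emptyset,1}(B)$ over the $z_i$ is at most $2S/k$.

*Proof of claim.* Take $j$ independent uniform translates of $B$ and a uniformly random sublist of each. Let $H_j$ be the entropy of the sketch of these sublists together, conditioned on the translates. By (2) and symmetry, $H_{j+1}-H_j$ is non-increasing in $j$. Also $H_0=0$ and $H_j\le S$. By (3), the expectation in the claim equals $H_{k_0+1}-H_{k_0}$, which is at most $S/(k_0+1)\le2S/k$. This proves the claim.

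By Markov's inequality, and since $4/5+1/10<1$, we can fix the sketch, the $z_i$, the set $E_1$, and all choices in groups $2,\dots,q$, so that both of the following hold.

1. The fraction of wrong guesses in group $1$, averaged over $g_1$, its bits and the background multiplicities, is at most $1/4$.
2. $f_{\emptyset,1}(B)\le20S/k$.

Let $F=\ell LE_1$, which is a list of $t$ points.

**Claim 3.** If $h(U)\ge0.9$, then $f_{U,\mu}(F)\ge t/12$.

*Proof of claim.* By (3), coordinate $g$ of $T_F+N_\mu$ is the sketch of our dataset with $g_1=g$, up to the fixed contribution of the other groups. The bits of group $1$ are the $W_y(g+y)$ for $y\in F$. As $g$ ranges over $X$, these are all the $t|X|$ bits of $W_F$. By item 1 and Fano's inequality, $H(W_F\mid T_F+N_\mu)\le0.812\,t|X|$. Therefore
$$|X|\,f_{U,\mu}(F)=H(W_F\mid U_F)-H(W_F\mid T_F+N_\mu,U_F)\ge(0.9-0.812)\,t|X|,$$
which proves the claim.

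Let us first apply Claim 3 with $U=\emptyset$. By Lemma 2,
$$20S/k\ge f_{\emptyset,1}(B)\ge f_{\emptyset,\mu}(\{0\})\ge f_{\emptyset,\mu}(F)/t\ge1/12.$$
So $K=240S/k$ is at least $1$, and it bounds $f_{\emptyset,1}(B)$.

Now let $U$ be given by Lemma 4. Using Claim 3, and then Lemma 5 for the list $\ell E$, we get
$$\frac t{12}\le f_{U,\mu}(\ell LE)\le2L^2f_{U,\mu}(\ell B)\le2L^2\Big(\frac{19200\,S}k\Big)^\ell.$$
Rearranging completes the proof. ∎

### 5.2 Few clusters

When $k$ is small compared to $e^{D/\alpha^2}$, no dilation is needed.

**Proposition 8.** *In the setting above, if $\ell=1$ and $m\ge50\beta k$, then $S\ge m/(6L^2)$.*

*Proof.* Pick $g\in X$ and $u\in E$ uniformly, and a fair bit $w$. The dataset is a uniformly random sublist of $g+B$, together with $g+Lu$ if $w=1$. With probability at least $0.99$, all coordinates of $g$ lie in $[R,\Delta-1-R]$. In that case $\mathrm{OPT}\le\rho$, because $k\ge2$.

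Guess $w$ as before. If $w=0$, the output is independent of $u$ given $g$, and it is within $\alpha\rho$ of at most $\beta k$ of the $m$ sites. So the error is at most $1/100+1/6+\beta k/m\le1/4$.

Fix a sketch with at most this error, and take $f=f_{\emptyset,1}$ with $\nu=0$. By (3), $f(\{Lu\}\mid B)$ is the information that the sketch gives about $w$ for this $u$, averaged over $g$. By Fano's inequality, its average over $u$ is at least $1-0.812>1/6$. Lemma 5 now gives $m/6\le L^2f(B)\le L^2S$. ∎

### 5.3 Choosing the parameters

Assume (1), and let
$$t=\big\lceil\tfrac12\min\{k,e^{D/64}\}\big\rceil,\qquad m=200\beta t.$$
Then $2t\ge e^{\lambda/64}$. We have $\log(m+1)\le\log(201\beta)+D/64\le D/32$, and also $m+1\le201k^2\le k^{10}$. Hence $\log(m+1)\le10\lambda$.

In every case below, $(m+1)^L\le e^{D/16}$, $\ell\le12\alpha$ and $R=O(\alpha d)$. Thus $n_0\le\sqrt n\cdot n^{1/16}\le n$, and the requirements on $\Delta$ and $M$ follow from (1).

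*Proof of Theorem 2.* Use Lemma 6(b), and let $\ell$ be the least power of two above $6\alpha$. Then (9) holds. Proposition 7 gives
$$S\ge\tfrac12\,10^{-6}\,k\,(2t)^{1/\ell}\ge c\,k\,e^{\lambda/(768\alpha)}.\qquad∎$$

*Proof of Theorem 1.* We use Lemma 6(a), for which the first condition in (9) reads $\ell\sqrt L>4\alpha$. Let $C_1$ be a large absolute constant.

**Case 1: $D/\alpha^2\le C_1\lambda$.** Take $L=\lfloor D/(16\log(m+1))\rfloor$, so that $D/(320\lambda)\le L\le D$. Let $\ell\ge1$ be the least power of two with $\ell\sqrt L>4\alpha$. Either $\ell=1$, or $\ell\le8\alpha/\sqrt L\le144\alpha\sqrt{\lambda/D}$. Proposition 7 gives
$$S\ge\frac{ck}{D^2}(2t)^{1/\ell}\ge\frac{ck}{D^2}\exp\Big(c\min\Big\{\lambda,\frac{\sqrt{D\lambda}}\alpha\Big\}\Big).$$
In this case $\sqrt{D\lambda}/\alpha\le\sqrt{C_1}\,\lambda$ and $D/\alpha^2\le\sqrt{C_1}\sqrt{D\lambda}/\alpha$. So the minimum is $\Omega(\Phi)$.

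**Case 2: $D/\alpha^2>C_1\lambda$.** Here $\lambda=\log k$ and $\Phi\le2D/\alpha^2$. Take $\ell=1$ and $L=\lfloor16\alpha^2\rfloor+1\le17\alpha^2\le D$. Replace $m$ by $\lfloor e^{D/(16L)}\rfloor-1$. For $C_1$ large enough,
$$m\ge e^{D/(300\alpha^2)}\ge50k^2e^{D/(600\alpha^2)}.$$
Since $\beta\le k$, Proposition 8 applies and gives $S\ge k\,e^{\Phi/1200}/D^2$. ∎

## A Proof of Lemma 6

(a) Choose the $m$ vectors independently and uniformly from $\{\pm1\}^d$. By Hoeffding's inequality, two of them differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. Otherwise their distance is at least $\sqrt d$.

A sum $Y$ of at most $L$ random signs is subgaussian with variance proxy $L$, so $\mathbb E\,e^{Y^2/(4L)}\le\sqrt2$. Thus a fixed sum of at most $L$ distinct vectors has squared norm above $4Ld$ with probability at most $2^{d/2}e^{-d}\le e^{-d/2}$.

The total failure probability is at most $\binom m2e^{-d/8}+(m+1)^Le^{-d/2}$. The hypothesis gives $m^2\le e^{d/8}$ and $d\ge16\log2$, so each term is less than $1/2$.

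(b) Take a maximal subset of the unit ball with pairwise distances at least $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so it has at least $2^d$ points. Scale $m$ of them by $8d$, and round each coordinate to the nearest integer. Rounding moves a point by at most $d/2$. The distances are then at least $3d$, and the norms are at most $9d$. ∎

## B Proof of Theorem 4

We show that a streaming algorithm with $S$ bits of memory yields a linear sketch with $S$ bits. The argument is due to Ganguly [Gan08], Li, Nguyen and Woodruff [LNW14], and Ai, Hu, Li and Woodruff [AHLW16]. We include it in the form that we need.

The algorithm is a distribution over automata with at most $2^S$ states. Transitions and outputs may use fresh coins. A *word* is a sequence of insertions and deletions, and its *sum* is its net effect in $\mathbb Z^X$. We extend the transitions arbitrarily so that all words can be read.

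Fix an automaton. Write $s\to s'$ if some word of sum zero leads from state $s$ to state $s'$ with positive probability. A *terminal class* is a strongly connected component of this relation that has no outgoing edge.

**Claim.** For each terminal class $\mathcal C$ and each $x\in\mathbb Z^X$, exactly one terminal class can be reached from $\mathcal C$ by words of sum $x$.

*Proof of claim.* At least one can be reached, since every state leads to a terminal class by a word of sum zero. Suppose that $s_1$ and $s_2$ lie in terminal classes, and that both are reached from $\mathcal C$ by words of sum $x$. From $s_1$, any word of sum $-x$ leads back into $\mathcal C$, because $\mathcal C$ is terminal. We can then move inside $\mathcal C$ by a word of sum zero, and on to $s_2$ by a word of sum $x$. So $s_1\to s_2$, and the two classes coincide. This proves the claim.

Call this class $\mathcal C+x$. This defines an action of $\mathbb Z^X$ on the terminal classes. The quotient $G_{\mathcal C}$ of $\mathbb Z^X$ by the stabilizer of $\mathcal C$ is in bijection with the orbit of $\mathcal C$. Hence it has at most $2^S$ elements.

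There are finitely many patterns of possible transitions on $2^S$ states. So there is a length $b$, the same for all the automata, such that words of length at most $b$ witness every relation $s\to s'$. A *mixing step* applies a uniformly random word of sum zero and length at most $b$, possibly the empty one. This defines an aperiodic Markov chain whose recurrent classes are the terminal classes.

For an admissible $x$, consider the following stream.

1. Insert $b$ copies of every grid point.
2. Perform $j$ mixing steps.
3. Insert $x$.
4. Perform $j$ more mixing steps.
5. Delete the copies inserted in step 1.

Multiplicities remain nonnegative, the final dataset is $x$, and the stream is independent of the algorithm's randomness. So the algorithm succeeds on it with probability at least $2/3$.

As $j\to\infty$, the state after step 2 lies in a random terminal class $\mathcal C$ whose law does not depend on $x$. Given $\mathcal C$, the state after step 4 converges in law to the stationary distribution of $\mathcal C+x$.

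The sketch draws the automaton and $\mathcal C$, and stores the image of $x$ in $G_{\mathcal C}$. Its decoder draws a state from the stationary distribution of $\mathcal C+x$, performs step 5, and returns the algorithm's answer (or the empty set, if that has more than $\beta k$ centers). By bounded convergence, it succeeds with probability at least $2/3$. Theorems 1 and 2 now apply. ∎
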